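# Stable-Unstable Semantics with a Function Symbol: Beyond Arithmetic with Any Nontrivial Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** Combined logic programs let one normal program act as an oracle for another, and $k$ nested finite ground programs reach level $k$ of the polynomial hierarchy. We determine what becomes of this correspondence when programs may use the successor function. For normal programs, model existence at depth $k$ is $\Sigma^1_k$-complete. For finitely recursive programs, it is $\Pi^0_1$-complete at depth one, $\Sigma^0_2$-complete at depth two, and $\Sigma^1_{k-2}$-complete at every depth $k\ge3$.

Our main result is a classification. Fix any finite library of normal programs, and build each layer from guesses, terminating definitions, ground constraints, and consistency tests of library programs. If every test depends on only finitely many input atoms, model existence is decidable at all depths. Otherwise, the topology of the tests determines a number $\lambda\in\{0,1,2\}$ such that model existence is $\Sigma^1_{k-\lambda}$-hard for $k\ge3$ and $\Sigma^1_{k-\lambda}$-complete for $k\ge5$. The bound five is optimal, while three suffices for finitely recursive libraries.

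**Keywords:** stable-unstable semantics, function symbols, finitely recursive programs, analytical hierarchy

## 1 Introduction

In answer set programming, solutions to a problem are represented by the stable models of a logic program (Gelfond and Lifschitz 1988). To get beyond NP, Bogaerts, Janhunen and Tasharrofi (2016) proposed to ask for a stable model of a generating program under which a testing program has none. Nesting this construction gives *$k$-combined programs*, whose model existence problem they proved $\Sigma^P_k$-complete. Thus each layer adds one level, and two layers match disjunctive programs. They also remark that other classes of programs can take the place of normal ones.

Their theorem assumes that the programs are finite and ground. With function symbols this assumption can fail, and the choice of the class becomes important. Consistency of a normal program is then $\Sigma^1_1$-complete, which has motivated better behaved classes. A prominent one is the class of *finitely recursive* programs, for which inconsistency is semidecidable. We ask which classes keep their good behaviour when used as oracles, and whether a layer is still worth a level.

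For finitely recursive programs, the good behaviour survives exactly one oracle:

| Layers | $k=1$ (known) | $k=2$ | $k\ge3$ |
|---|---|---|---|
| finitely recursive | $\Pi^0_1$ | $\Sigma^0_2$ | $\Sigma^1_{k-2}$ |
| normal | $\Sigma^1_1$ | $\Sigma^1_2$ | $\Sigma^1_k$ |

One might hope that a smaller class stays arithmetical, or at least postpones the jump. Our main theorem rules this out for all classes obtained from a simple decidable base language by adding finitely many kinds of consistency tests. A single test that depends on infinitely many input atoms already gives $\Sigma^1_1$-hardness at depth three. From depth five on, there are exactly four behaviours: decidability, or completeness for $\Sigma^1_k$, $\Sigma^1_{k-1}$ or $\Sigma^1_{k-2}$.

The table follows rather directly from classical normal forms. The classification needs a further idea, because an arbitrary test need not admit any useful *computable* reduction. Indeed, at depth one every noncomputable recursively enumerable degree occurs. We therefore let a generator guess a possibly noncomputable reduction, and we use its two nested oracles to check that the guess is sound.

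Section 2 discusses related work, and Section 3 gives the background. Section 4 introduces libraries and states the classification. We establish the table in Section 5 and prove the classification in Section 6. Section 7 draws consequences, and Section 8 concludes.

## 2 Related Work

The $\Sigma^1_1$-completeness of stable model existence is due to Marek, Nerode and Remmel (1994); see also Gerlach, Carral and Hecher (2024). Disjunction does not raise this bound (Eiter and Gottlob 1997), and over infinite structures it can be translated away (Zhang and Zhang 2014). Bonatti (2004) introduced *finitary* programs, which are finitely recursive and have only finitely many atoms on odd cycles. Baselice, Bonatti and Criscuolo (2009) dropped the second condition and proved compactness and r.e.-completeness of inconsistency. These results give the first column of the table, and they all concern a single program.

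Eiter and Polleres (2006) translate a finite generating and testing pair into one disjunctive program. Amendola, Ricca and Truszczyński (2019) obtain the polynomial hierarchy with explicit quantifiers over stable models. We know of no earlier classification of nested programs with infinite groundings.

Classifying all finite sets of available constraints is an idea of Schaefer (1978). Reaching $\Sigma^1_1$ through an event that must recur infinitely often is familiar from Harel (1986). Our topological tools, including the reduction obtained from Hurewicz's theorem, are classical (Kechris 1995; Moschovakis 2009). By themselves, they give definability only relative to noncomputable parameters. Lemmas 6.2 and 6.3 remove these parameters without extra layers once the depth is at least three.

## 3 Preliminaries: Logic Programming and Definability

### 3.1 Programs

Terms are built from variables, $0$ and a unary function symbol $s$. Ground terms are identified with natural numbers. A *program* is a finite set of normal rules and stands for all its ground instances. A *choice* $\{p(\bar X)\}$ abbreviates $p(\bar X)\leftarrow\neg p'(\bar X)$ and $p'(\bar X)\leftarrow\neg p(\bar X)$. A *constraint* $\leftarrow B$ with variables $\bar X$ abbreviates $f(\bar X)\leftarrow B\land\neg f(\bar X)$. The predicates $p'$ and $f$ occur nowhere else.

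A program $P$ has *input* predicates, which do not occur in heads, and *own* predicates. For interpretations $x$ and $y$ of these, we write $\mathrm{SM}_P(x,y)$ if $x\cup y$ is a stable model of $P\cup x$. Equivalently, $x\cup y$ satisfies all ground rules, and every atom of $y$ has a finite derivation from $x$ by ground rules whose negated atoms lie outside $x\cup y$.

The head of a ground rule *depends* on the atoms in its body, and dependence is closed under transitivity. A program is *finitely recursive* if each ground atom depends on finitely many atoms.

**Definition 3.1 ($k$-combined program).** A *$k$-combined program* is a sequence $\Pi=(P_1,\dots,P_k)$ of programs, called *layers*, in which the inputs of $P_{i+1}$ are the input and own predicates of $P_i$. It *defines* the set
$$[\Pi]=\{x:\exists y\,(\mathrm{SM}_{P_1}(x,y)\land(x,y)\notin[P_2,\dots,P_k])\},$$
where the empty sequence defines $\emptyset$. The witnessing interpretations $x\cup y$ are its *stable-unstable models*. *Model existence* asks whether $[\Pi]\neq\emptyset$.

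This is the definition of Bogaerts et al. with cumulative vocabularies. For a single program $Q$, the set $[Q]$ consists of the inputs on which $Q$ is consistent.

**Example 3.2.** Let $p$ be an input, let $P_3=\{\leftarrow m(X).\}$, and let $P_2$ consist of
$$\{m(X)\}.\qquad a(X)\leftarrow m(X).\qquad a(s(X))\leftarrow a(X).\qquad\leftarrow a(X)\land p(X).$$
Both programs are finitely recursive, and $P_3$ is inconsistent exactly when $m\ne\emptyset$. Hence $(P_2,P_3)$ defines the finite sets $p$, and $(\emptyset,P_2,P_3)$ defines the infinite ones.

### 3.2 Definability

The interpretations of a finite vocabulary form a compact space under the product topology. Two interpretations *agree below $t$* if they coincide on all atoms whose arguments are all smaller than $t$. This gives a basis of neighbourhoods. A set is *clopen* exactly when membership depends on finitely many atoms. It is $F_\sigma$ if it is a countable union of closed sets.

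We use the effective classes $\Sigma^0_j,\Pi^0_j,\Sigma^1_j,\Pi^1_j$ and their standard closure and hierarchy properties (Moschovakis 2009). In particular, $\Sigma^0_1$ means effectively open. Completeness refers to computable many-one reductions. We identify sets with their membership conditions, and quantifiers range over interpretations unless they bind a number. Three standard facts will be used.

- **(F1)** Every $\Sigma^1_1$ set has the form $\exists y\,E$ with $E\in\Pi^0_2$. Every $\Sigma^0_2$ set has the form $\exists m\,(U\land\neg V)$ with $U,V\in\Sigma^0_1$. Indeed, for $\exists n\,\neg V_n(x)$, let $U$ say $m\ne\emptyset$ and let $V$ say $\exists n\in m\;V_n(x)$.
- **(F2)** The classes $\Sigma^0_1$, $\Pi^0_1$ and $\Sigma^0_2$ are effectively closed under $\exists y$. For the last two, this follows from compactness.
- **(F3)** A *section* of $G$ is a set $\{x:G(w,x)\}$ for a fixed, possibly noncomputable $w$. In each space, the open sets are exactly the sections of a single $\Sigma^0_1$ set. The same holds for closed sets and $\Pi^0_1$, and for $F_\sigma$ sets and $\Sigma^0_2$.

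**Theorem 3.3 (Hurewicz; Theorem 21.18 of Kechris 1995).** If an analytic subset $A$ of a Polish space is not $F_\sigma$, then the space contains a homeomorphic copy $C$ of the Cantor space such that $C\setminus A$ is countable and dense in $C$.

Our spaces are Polish, and $\Sigma^1_1$ sets are analytic. We also need the following known bounds.

**Lemma 3.4.** The relation $\mathrm{SM}_P$ is $\Pi^0_2$. If $P$ is finitely recursive, it is $\Pi^0_1$. Defining formulas can be computed from $P$.

*Proof.* Satisfying all ground rules is a $\Pi^0_1$ condition, and having a derivation is a $\Sigma^0_1$ condition for each atom. This gives the first bound.

In a finitely recursive program, every variable of a rule occurs in its head. It is therefore decidable whether a finite set $W$ of atoms is closed under dependence. Every atom lies in such a set. So it suffices to require, for every such $W$, that each atom of $y\cap W$ has a derivation within $W$. For given $W$, this is a decidable condition on finitely many atoms. ∎

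In particular, $[Q]$ is always $\Sigma^1_1$, and it is $\Pi^0_1$ if $Q$ is finitely recursive.

## 4 Libraries of Tests

We first fix a base language that only guesses and evaluates.

**Definition 4.1 (Plain program).** A *plain program* consists of choices for some *chosen* predicates, ground constraints, and rules for other, *defined* predicates. Every variable of such a rule occurs in its head. Moreover, the defined predicates can be ranked so that each body atom with a defined predicate satisfies one of the following:

1. it has a lower rank than the head;
2. it has the same rank, its first argument is a variable $T$, and the first argument of the head is $s(T)$.

Dependence among defined atoms is finitely branching and well-founded. By König's lemma, each defined atom is a Boolean function of finitely many input and chosen atoms, and this function can be computed. Plain programs are finitary.

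**Definition 4.2 ($\Gamma$-program).** A *library* $\Gamma$ is a finite set of programs. A *$\Gamma$-layer* is a plain program together with finitely many *tests*. A test is a copy of some $Q\in\Gamma$ whose inputs are replaced by input, chosen or defined predicates of the plain program. The own predicates of the copy are fresh and occur in no rule outside it. A *$\Gamma$-program of depth $k$* is a $k$-combined program made of $\Gamma$-layers. We write $D_k$ for the class of sets that these programs define.

By the splitting theorem (Lifschitz and Turner 1994), a test just requires its argument to lie in $[Q]$. A single $\Gamma$-layer therefore defines a set of the form
$$\exists z\,\Big(Z(x,z)\land\bigwedge_j\Phi_j(x,z)\in[Q_j]\Big),\tag{1}$$
where $Z$ is clopen and the maps $\Phi_j$ are total and computable.

**Definition 4.3 (Lag).** A library is *trivial* if $[Q]$ is clopen for all $Q\in\Gamma$. The *lag* $\lambda$ of a nontrivial library is

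- $2$ if the sets $[Q]$ are all open or all closed;
- $0$ if some $[Q]$ is not $F_\sigma$;
- $1$ otherwise.

**Example 4.4.** All cases occur for libraries with one member. The program $\{\leftarrow p(0).\}$ is trivial. The program $Q_\emptyset=\{\leftarrow p(X).\}$ defines $\{\emptyset\}$ and has lag 2. Now consider the rules
$$l(X)\leftarrow p(X).\qquad l(X)\leftarrow l(s(X)).$$
Adding $ok\leftarrow\neg l(X)$ and $\leftarrow\neg ok$ defines the finite sets, which gives lag 1. Adding $\leftarrow\neg l(X)$ instead yields a program $Q_\infty$ defining the infinite sets. It has lag 0 by the Baire category theorem.

We say that a class of programs *captures* $\mathcal K$ if it defines exactly the $\mathcal K$ sets and its model existence problem is $\mathcal K$-complete.

**Theorem 4.5.** Let $\Gamma$ be a library. If $\Gamma$ is trivial, model existence for $\Gamma$-programs is decidable, even when the depth is part of the input. If $\Gamma$ has lag $\lambda$, then the following hold.

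1. For $k\ge3$, we have $\Sigma^1_{k-\lambda}\subseteq D_k$, and model existence at depth $k$ is $\Sigma^1_{k-\lambda}$-hard.
2. For $k\ge\lambda+3$, the $\Gamma$-programs of depth $k$ capture $\Sigma^1_{k-\lambda}$.
3. If the members of $\Gamma$ are finitely recursive, then $\lambda=2$, and the $\Gamma$-programs of depth $k$ capture $\Sigma^1_{k-2}$ for all $k\ge3$.

Throughout, hardness follows from definability. Let $S\subseteq\mathbb N$ be $\mathcal K$-complete. Take a program defining the $\mathcal K$ set $\{p:p\cap S\neq\emptyset\}$, or $\{p:p\subseteq S\}$ when $\mathcal K=\Pi^0_1$. Then define $p$ in its first layer by the single fact $p(n)$. The result has a model exactly when $n\in S$.

The next two lemmas let us construct programs by writing formulas. Put $D_0=\{\emptyset\}$.

**Lemma 4.6.** The class $D_{k+1}$ consists of the sets $\exists y\,(G\land\neg H)$ with $G\in D_1$ and $H\in D_k$. For $k\ge1$, the class $D_k$ is closed under $\exists$, $\land$ and $\lor$, and its members and their complements belong to $D_{k+1}$.

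*Proof.* Given $G$ and $H$, add choices for $y$ to a layer for $G$ and append the layers for $H$. Conversely, take a program of depth $k+1$, and let $y$ interpret the chosen predicates of its first layer. If $k\ge1$, recompute the defined predicates of that layer in the second layer under fresh names. The later layers then need only $x$ and $y$, which gives the required form.

Closure under $\exists$ is now immediate. Taking $G$ to be true gives the complements. The inclusion $D_k\subseteq D_{k+1}$ follows inductively from $D_0\subseteq D_1$.

For conjunction in $D_1$, take the union of two layers with disjoint own predicates. For disjunction, we may assume that both layers define nonempty sets, so every test in them accepts some argument. Choose an atom $b$ that makes exactly one layer active. Make each ground constraint conditional on its layer being active. Give each test its original argument if its layer is active, and a freshly chosen argument otherwise. Plain rules express this case distinction.

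Inductively, the conjunction and the disjunction of $\exists y(G\land\neg H)$ and $\exists y'(G'\land\neg H')$ are
$$\exists y,y'\,\big(G\land G'\land\neg(H\lor H')\big)$$
and
$$\exists b,y,y'\,\Big(\big((b\land G)\lor(\neg b\land G')\big)\land\neg\big((b\land H)\lor(\neg b\land H')\big)\Big).\qquad∎$$

**Lemma 4.7.** For every $\Sigma^0_1$ set $U$, plain rules without choices or constraints define a unary predicate $sig$ that is nonempty exactly when $x\in U$. For every $\Pi^0_2$ set $E$, such rules define a predicate $sig$ that is infinite exactly when $x\in E$.

*Proof.* Let $r\ge1$ bound the input arities. Use a deterministic Turing machine with tape $\mathbb N^r$. Initially, cell $\bar n$ records which of its coordinates are zero, and the truth values of the input atoms whose argument list is a prefix of $\bar n$. The machine *signals* by visiting the origin in a designated state. For $U$, it searches for a finite witness and then signals. For $E=\bigcap_nU_n$, it verifies $U_0,U_1,\dots$ in turn and signals after each success.

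Let $cell_a(T,\bar X)$ say that cell $\bar X$ has content $a$ at time $T$, where the content includes the state if the head is present. The content at time $s(T)$ is determined by that cell and its neighbours at time $T$. Writing each coordinate in the head of a rule as $0$ or $s(X_i)$ gives finitely many plain rules. Finally, define $sig(T)$ from the content of the origin at time $T$. ∎

## 5 Normal and Finitely Recursive Programs

In this section, layers may share all their predicates. Finite recursion is treated as a promise about the input.

**Theorem 5.1.** For $k\ge1$, the $k$-combined programs capture $\Sigma^1_k$. Those with finitely recursive layers capture $\Pi^0_1$ for $k=1$, $\Sigma^0_2$ for $k=2$, and $\Sigma^1_{k-2}$ for $k\ge3$.

*Proof.* For the upper bounds, apply Lemma 3.4 to Definition 3.1, from the last layer outwards. Normal layers give $\Sigma^1_1,\Sigma^1_2,\dots$ in turn. By (F2), one finitely recursive layer gives $\Pi^0_1$. Two give a projection of the intersection of a $\Pi^0_1$ set and a $\Sigma^0_1$ set, which is $\Sigma^0_2$. Three give $\Sigma^1_1$, and each further layer adds one level. The formulas are computable from the program, so the bounds hold for model existence too.

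For the lower bounds, first use the library $\{Q_\infty\}$. Testing the predicate $sig$ of Lemma 4.7 gives $\Pi^0_2\subseteq D_1$. By (F1) and Lemma 4.6, we get $\Sigma^1_k\subseteq D_k$ for all $k\geq1$.

Next use $\{Q_\emptyset\}$, whose layers are finitely recursive. Testing $sig$ gives $\Pi^0_1\subseteq D_1$. Then (F1) and Lemma 4.6 successively give $\Sigma^0_2\subseteq D_2$, $\Sigma^1_1\subseteq D_3$, and $\Sigma^1_{k-2}\subseteq D_k$. ∎

## 6 Arbitrary Libraries

We now prove Theorem 4.5 and examine its depth bounds.

### 6.1 Upper Bounds

If $\Gamma$ is trivial, each $[Q]$ has a fixed finite truth table. By (1) and Lemma 4.6, we can compute a finite truth table for $[\Pi]$, from the last layer outwards. This decides model existence.

If $\lambda=0$, the upper bound is given by Theorem 5.1. If $\Gamma$ is nontrivial and finitely recursive, all sets $[Q]$ are closed, so $\lambda=2$. All $\Gamma$-layers are then finitely recursive, and Theorem 5.1 applies again.

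In the remaining cases, (F3) provides for each $Q$ a set $O_Q(p_Q,a)$ that has $[Q]$ as a section. For $\lambda=1$, take these sets in $\Sigma^0_2$. For $\lambda=2$, take them all in $\Sigma^0_1$ or all in $\Pi^0_1$. Call $p=(p_Q)_{Q\in\Gamma}$ *correct* if
$$\bigwedge_{Q\in\Gamma}\forall a\,\big(O_Q(p_Q,a)\leftrightarrow a\in[Q]\big).$$
This condition is $\Pi^1_2$, and a correct $p$ exists.

Replace $[Q]$ by $O_Q(p_Q,\cdot)$ in every test of a depth-$k$ program $\Pi$. We obtain a formula $\varphi(p,x)$ that defines $[\Pi]$ whenever $p$ is correct. By (1), (F2) and Lemma 4.6, successive layers give the following classes:

- for $\lambda=1$: $\Sigma^0_2,\ \Sigma^1_1,\ \Sigma^1_2,\dots$;
- for $\lambda=2$: $\Sigma^0_1$ or $\Pi^0_1$, then $\Sigma^0_2,\ \Sigma^1_1,\ \Sigma^1_2,\dots$.

Thus $\varphi$ is $\Sigma^1_{k-\lambda}$. If $k-\lambda\ge3$, so is "there is a correct $p$ with $\varphi(p,x)$". This formula defines $[\Pi]$ and is computable from $\Pi$.

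### 6.2 Lower Bounds

Let $\Gamma$ be nontrivial. By Lemma 4.6, it suffices to prove
$$\Sigma^1_{3-\lambda}\subseteq D_3.\tag{2}$$

Let $A=[Q]$ with $Q\in\Gamma$. *Advice* for $A$ is a sequence $w=(c,c_0,c_1,\dots)$ of inputs for $Q$. For each $r$-ary input predicate $p$ of $Q$, we represent $c$ by a predicate $c_p(\bar X)$ and the sequence $(c_t)$ by a predicate $e_p(T,\bar X)$. Advice is thus an interpretation of a finite vocabulary and can be guessed.

For a $\Sigma^0_1$ set $U$, take $sig$ from Lemma 4.7 and add these plain rules for each $p$ and each $1\le j\le r$:
$$\begin{aligned}
&hit(T)\leftarrow sig(T). && hit(s(T))\leftarrow hit(T).\\
&first(0)\leftarrow sig(0). && first(s(T))\leftarrow sig(s(T))\land\neg hit(T).\\
&g_p(T,\bar X)\leftarrow first(T)\land e_p(T,\bar X). && g_p(s(T),\bar X)\leftarrow g_p(T,\bar X).\\
&out_p(\bar X)\leftarrow g_p(X_j,\bar X). && out_p(\bar X)\leftarrow c_p(\bar X)\land\neg hit(X_1)\land\dots\land\neg hit(X_r).
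\end{aligned}$$
Write $\mathrm{out}_U(w,x)$ for the resulting input for $Q$. If $x\notin U$, it equals $c$. If the first signal occurs at time $t$, it agrees with $c$ below $t$ and with $c_t$ on all other atoms. The condition $\mathrm{out}_U(w,x)\in A$ belongs to $D_1$.

**Lemma 6.1.**

1. If $A$ is not open, there is advice $w$ with $c\in A$ such that $\mathrm{out}_U(w,x)\in A\iff x\notin U$ for all $U$ and $x$.
2. If $A$ is not closed, there is advice $w$ with $c\notin A$ such that $\mathrm{out}_U(w,x)\in A\iff x\in U$ for all $U$ and $x$.

*Proof.* For the first claim, take $c\in A$ outside the interior of $A$. For each $t$, take $c_t\notin A$ that agrees with $c$ below $t$. The output is then $c$ if there is no signal, and $c_t$ if the first signal occurs at time $t$. For the second claim, exchange $A$ and its complement. ∎

A program cannot be expected to compute this advice. The next lemma arranges that a layer gains nothing by guessing it incorrectly.

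**Lemma 6.2.** If $E\in\Sigma^0_2$ and $H\in D_2$, then $\neg\exists y\,(E(x,y)\land H(x,y))$ belongs to $D_3$.

*Proof.* Fix $Q\in\Gamma$ such that $A=[Q]$ is not clopen. For $U\in\Sigma^0_1$, let $R_U(w,\cdot)$ say that exactly one of $c$ and $\mathrm{out}_U(w,\cdot)$ lies in $A$. Both $R_U$ and its negation are Boolean combinations of $D_1$ sets, so they belong to $D_2$.

For *every* $w$, the condition $R_U(w,\cdot)$ implies $U$, because outside $U$ the output is $c$. By Lemma 6.1, there is one $w^*$ such that $R_U(w^*,\cdot)$ is equivalent to $U$ for all $U$.

Write $E$ as $\exists m\,(U\land\neg V)$ using (F1), and consider
$$\exists w\,\neg\exists y,m,w'\,\big(R_U(w',x,y,m)\land\neg R_V(w,x,y,m)\land H(x,y)\big).\tag{3}$$
This set belongs to $D_3$ by Lemma 4.6.

If no $y$ satisfies $E\land H$, then $w=w^*$ witnesses (3), since the inner conjunction then implies $U\land\neg V\land H$. Conversely, suppose that $y$ and $m$ satisfy $U\land\neg V\land H$. For every $w$, these $y$ and $m$ satisfy the inner conjunction together with $w'=w^*$. Hence (3) fails. ∎

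We can now check guessed parameters within the same three layers that use them.

**Lemma 6.3.** If a $\Pi^0_2$ set $E(x,y,z)$ is a section of a $D_1$ set, then $\forall y\,\exists z\,E(x,y,z)$ belongs to $D_3$.

*Proof.* Let $E$ be the section of $G\in D_1$ at $v^*$. Call $v$ *sound* if
$$\neg\exists x',y',z'\,\big(\neg E(x',y',z')\land G(v,x',y',z')\big).$$
Since $\neg E$ is $\Sigma^0_2$, soundness belongs to $D_3$ by Lemma 6.2. The section of $G$ at any sound $v$ is contained in $E$, and $v^*$ is sound with section $E$. Therefore $\forall y\exists z\,E$ is equivalent to
$$\exists v\,\big(v\text{ is sound}\ \land\ \neg\exists y\,\neg\exists z\,G(v,x,y,z)\big).$$
This belongs to $D_3$ by Lemma 4.6. ∎

We prove (2) by cases.

**Lag 2.** Lemma 6.2, with $H$ true and $y$ vacuous, gives $\Pi^0_2\subseteq D_3$. By (F1) and closure under $\exists$, we get $\Sigma^1_1\subseteq D_3$.

**Lag 1.** Some library set $A$ is not open, and some library set $A'$ is not closed. By (F1), every $\Pi^1_1$ set has the form $\forall y\exists m\,(U\land\neg V)$ with $U,V\in\Sigma^0_1$. Lemma 6.1 for $A'$ makes $U$ a section of a $D_1$ set, and for $A$ it does the same for $\neg V$. Hence the $\Pi^0_2$ set $U\land\neg V$ is also such a section. Lemma 6.3 gives $\Pi^1_1\subseteq D_3$, and so $\Sigma^1_2\subseteq D_3$.

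**Lag 0.** By (F1), every $\Pi^1_2$ set has the form $\forall y\exists z\,E$ with $E\in\Pi^0_2$. We show that every $\Pi^0_2$ set $E$ is a section of a $D_1$ set. Lemma 6.3 then gives $\Pi^1_2\subseteq D_3$, and so $\Sigma^1_3\subseteq D_3$.

Let $A$ be a library set that is not $F_\sigma$. Take $C$ from Theorem 3.3, and write $C\setminus A=\{d_0,d_1,\dots\}$. We construct a continuous map $h$ with $E=h^{-1}(A)$.

On input $u$, run the machine of Lemma 4.7 for $E$, and maintain a *target* in $C\setminus A$, initially $d_0$. At step $t$, fix $h(u)$ to agree with the target below $t$. At signal number $n=0,1,\dots$, switch to the first $d_i\ne d_n$ that respects the finitely many atoms fixed so far. Also fix, at its value in $d_i$, the first atom on which $d_i$ and $d_n$ differ. Such a target exists because $C$ has no isolated points and $C\setminus A$ is dense in $C$.

If there are finitely many signals, $h(u)$ is the last target and lies outside $A$. Otherwise, $h(u)$ is a limit of targets, so it lies in the closed set $C$. It differs from every $d_n$, and hence lies in $A$. Each atom of $h(u)$ is fixed after reading finitely many atoms of $u$, so $h$ is continuous.

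The graph of $h$ is closed. By (F3), it is a section of a $\Pi^0_1$ set. Open sets are $F_\sigma$, so $A$ is not open, and Lemma 6.1 makes every $\Pi^0_1$ set a section of a $D_1$ set. The graph of $h$ is therefore a section of a $D_1$ set. So is $E$, because
$$u\in E\iff\exists a\,(a\in A\land a=h(u)).$$

This proves (2) and completes the proof of Theorem 4.5. ∎

### 6.3 Small Depths

Theorem 4.5 gives completeness for all nontrivial libraries from depth five on. This bound cannot be lowered.

**Proposition 6.4.** There is a library of lag 2 for which model existence at depth four is not in $\Sigma^1_2$.

*Proof.* Let $S\subseteq\mathbb N$ be $\Sigma^1_2$-complete. The Novikov–Kondo–Addison theorem says that every $\Pi^1_1$ relation contains the graph of a function with the same domain, and that this graph can be taken $\Pi^1_1$ (Moschovakis 2009). So $S=\{n:\exists x\,B(n,x)\}$, where $B$ is $\Pi^1_1$ and has at most one witness $x\subseteq\mathbb N$ for each $n$. Viewing sets as bit sequences, put
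$$F=\{0^\omega\}\cup\{0^n1x:B(n,x)\}.$$
The set $F$ is $\Pi^1_1$. It has at most one point with each prefix $0^n1$, so it is closed and not open. By Theorem 5.1, its complement is $[Q]$ for some program $Q$, and $\{Q\}$ has lag 2.

Plain rules computable from $n$ define the map $x\mapsto0^n1x$. Moreover, $n\notin S$ holds exactly when $\neg\exists x\,\neg(0^n1x\in[Q])$. This condition is expressed at depth three, and hence at depth four. Model existence is thus $\Pi^1_2$-hard. ∎

At depth one, even finitely recursive libraries have no classification of this kind.

**Proposition 6.5.** For every noncomputable r.e. set $W$, there is a finitely recursive library whose model existence problem at depth one is Turing equivalent to $W$.

*Proof.* Put $\mathrm{val}(a)=\sum_{n\in a}2^{-n-1}$ and $\alpha=\mathrm{val}(W)$. The set $\{a:\mathrm{val}(a)\ge\alpha\}$ is $\Pi^0_1$. By Theorem 5.1, it is $[Q]$ for a finitely recursive $Q$. Take the library $\{Q\}$.

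Testing finite sets compares $\alpha$ with dyadic rationals and thereby computes $W$. Conversely, consider a layer as in (1). The cases where $Z$ is empty or there are no tests are decidable. Otherwise, the layer has a model exactly when
$$\beta=\max_{(x,z)\in Z}\ \min_j\ \mathrm{val}(\Phi_j(x,z))\ \ge\ \alpha.$$
The real $\beta$ is computable uniformly from the layer, whereas $\alpha$ is not computable. Hence $\beta\ne\alpha$, and approximating both with oracle $W$ decides the comparison. ∎

## 7 Applications

For finite ground programs, strictness of the depth hierarchy under polynomial translations is a complexity assumption. Here strictness is unconditional. Furthermore, the translation of Eiter and Polleres cannot be extended to function symbols.

**Corollary 7.1.** For every nontrivial library and every $k\ge1$, we have $D_k\subsetneq D_{k+1}$. There are a 2-combined normal program and a 4-combined finitely recursive program whose sets are not defined by any disjunctive program, whatever auxiliary predicates it uses.

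*Proof.* If $D_k=D_{k+1}$, then Lemma 4.6 gives $D_j=D_k\subseteq\Sigma^1_k$ for all $j\ge k$. This contradicts Theorem 4.5.

Disjunctive programs define only $\Sigma^1_1$ sets (cf. Eiter and Gottlob 1997). Indeed, a model $M$ is stable exactly when each of its atoms follows classically from the reduct, the input facts, and the negations of the atoms outside $M$. By propositional compactness, this condition is arithmetical. Now apply Theorem 5.1 to a set in $\Sigma^1_2\setminus\Sigma^1_1$. ∎

The analogy with quantified Boolean formulas fails as well. A computable set of finite clauses under finitely many quantifier blocks defines only a $\Pi^0_1$ set, since $\Pi^0_1$ is closed under both quantifiers. The two layers of Example 3.2 already exceed this.

Finally, we locate the depth at which model existence starts to depend on the set-theoretic universe. Let $L$ be Gödel's constructible universe.

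**Corollary 7.2.** There are a 3-combined normal program and a 5-combined finitely recursive program that have a stable-unstable model exactly when some subset of $\mathbb N$ is not in $L$. At smaller depths, respectively, model existence always has the same truth value as in $L$.

*Proof.* The constructible subsets of $\mathbb N$ form a $\Sigma^1_2$ set (Jech 2003, Chapter 25). Its complement is $\Sigma^1_3$, so Theorem 5.1 supplies the two programs. At smaller depths, that theorem expresses model existence by a $\Sigma^1_2$ sentence, provably in ZFC. By Shoenfield's theorem, such sentences have the same truth value as in $L$. ∎

## 8 Conclusion

We have determined the power of nested normal and finitely recursive programs over the natural numbers. We have also classified all finite libraries of tests from depth five on. A layer is eventually worth exactly one level of the analytical hierarchy, unless every test depends on finitely many atoms. Restricting a nontrivial library can delay this growth by at most two layers.

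The classification assumes that a test reveals only its consistency. It remains open for arbitrary libraries whose own predicates may be read by other rules.
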